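# The Price of Assumption Smuggling: Sharp Bounds from Intermediate Outcome Tests with an Undisclosed Justification

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers often dismiss a causal mechanism after finding that treatment has little average effect on the mediator. These *intermediate outcome tests* need an extra assumption that studies seldom state. We ask what a reader may conclude after granting that some adequate assumption holds, without being told which. For any mediator with finite support, we characterize the unit-level assumptions that justify the test and derive the sharp bounds on the indirect effect implied by their union. For a categorical mediator, the bound is a Gini sum of the category effects. For a battery of $d$ binary mediators, the tests say nothing about the indirect effect unless every effect is below $d^{-(1/2+o(1))d}$. With $K$ categories, the sharp bounds from the full data solve a classical scheduling problem, and nondisclosure raises the sample size needed to rule out a mechanism from order $K^2$ to order $K^{5/2}$.

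## 1 Introduction

Many experimental papers close with a table of treatment effects on candidate mediators. When those effects are near zero, the authors set the corresponding explanation aside, following the advice of Green, Ha, and Bullock (2010). Blackwell, Ma, and Opacic (2024), hereafter BMO, call this an intermediate outcome test (IOT). They show that randomization does not justify it, and they call its reliance on unstated premises *assumption smuggling*. For one binary mediator, they also supply a repair. Under monotonic mediator response (MMR), the indirect effect can be no larger in magnitude than the average treatment effect on the mediator (ATM).

A smuggled assumption is one that the reader never sees, however, and it need not be MMR. Suppose the reader grants that the authors have *some* unit-level assumption under which a zero ATM implies a zero indirect effect. Reported effects are never exactly zero. What follows from small ones?

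In this paper, we answer that question exactly for every mediator with finite support. We first show that every adequate assumption is a combination of monotonicity in a linear index and constant effects. Our main result is that the sharp bound on the indirect effect, over all these assumptions, is an explicit norm of the ATM vector, truncated at one.

The value of this norm depends heavily on the test. With one binary mediator it is the absolute ATM, so nondisclosure costs nothing. With a categorical mediator it is half the sum of the pairwise gaps between category effects. With a battery of mediators tested item by item, it grows faster than exponentially in the number of items. We then go beyond the ATM, deriving sharp bounds from the full data for categorical mediators and finding how many observations any procedure needs to rule out a mechanism.

Our work belongs to the literature on bounds for indirect effects. Sjölander (2009) and Imai, Tingley, and Yamamoto (2013) treat one binary mediator, Gabriel, Sachs, and Sjölander (2023) treat two, and Glynn (2012) explains why average effects mislead under heterogeneity. Monotonicity and constant effects are familiar alternative remedies in instrumental variables (Angrist, Imbens, and Rubin 1996). There, Goff (2024) characterizes the selection models that give point identification without restricting outcomes.

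Besides BMO, the closest work is Kwon and Roth (2026). They allow any finitely supported mediator and any stated restriction on response types, test full mediation, and bound effects among units whose mediator does not change. For a known ordering, their closed form for the share of such units supplies one step of our Proposition 4. Miranda (2026) studies the testable implications of stated restrictions. These papers take the restriction as an input, whereas we find all the restrictions that justify an IOT and optimize over their nonconvex union. Our upper bound uses a maximum over bases, a standard device in the sensitivity analysis of linear systems (Hoffman 1952). The additional work is to show that it is attained at every value of the ATM.

Section 2 gives two examples and Section 3 sets up the problem. Section 4 states the results, Section 5 applies them, and Section 6 discusses disclosure. Proofs are in the appendices.

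## 2 Two Motivating Examples

### 2.1 A Battery of Emotions

Suppose a study measures ten emotions with yes-or-no items, and treatment raises each by $1/1023$. If MMR holds for every item, at most $10/1023$ of respondents change any answer. The indirect effect through the whole battery is then below 0.01.

Now read the ten answers as a binary number. Let this number be uniform on $0,\dots,1022$ under control, and let treatment add one to it. Each ATM is again $1/1023$, but every respondent changes. Each has one item that switches on, and if the respondent's outcome equals that item, the indirect effect is 1. The logic of the IOT never fails here, since a fixed weighted sum of the items rises for everyone and no subgroup has all its ATMs equal to zero. An assumption can therefore justify the exact inference while giving almost no support to the approximate one.

### 2.2 A Choice among News Sources

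Suppose instead that the mediator is which of four outlets a respondent reads, and treatment changes their shares by $-0.03$, $-0.01$, $0.01$, and $0.03$. The outlets have no natural order, so MMR has no evident meaning. A researcher may still believe that treatment makes some outlets more attractive than others, without knowing the ranking. We show that this belief yields informative bounds.

## 3 Notation and Quantities of Interest

Let the treatment $A_i$ and outcome $Y_i$ be binary, and let the mediator take values in a finite set $\mathcal M\subset\mathbb R^d$ with at least two points. Two cases are central:

- A **battery** has $\mathcal M=\{0,1\}^d$.
- A **categorical mediator** has $K$ values, coded as the unit vectors $e_1,\dots,e_K$.

Write $M_i(a)$ and $Y_i(a,m)$ for the potential outcomes, with the usual consistency condition. Define
$$
D_i=M_i(1)-M_i(0),\qquad \delta_i=Y_i(1,M_i(1))-Y_i(1,M_i(0)).
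$$
The ATM is the vector $\alpha=\mathbb E[D_i]$. The average natural indirect effect (ANIE) through the mediator as a whole is $\delta=\mathbb E[\delta_i]$. Relabeling the arms gives the results for the other reference level. We call a unit a *mover* if $D_i\ne0$. Only movers can have $\delta_i\neq0$.

### 3.1 Identifying assumptions

**Assumption 1 (Randomization).** $A_i$ is independent of the potential outcomes and mediators, and $0<\mathbb P(A_i=1)<1$.

We maintain this throughout, so $\alpha$ is identified.

### 3.2 Granting the undisclosed assumption

A unit's *type* is its list of potential mediators and outcomes. There are finitely many types. A *subgroup* is any distribution over the types that occur in the population, whether or not covariates can pick it out.

**Assumption 2 (IOT validity).** Every subgroup with a zero ATM has a zero ANIE.

To see why this is the right premise, call an assumption *unit-level* if it forbids certain types, as MMR forbids defiers. Such an assumption passes from a population to its subgroups. If it guarantees that $\alpha=0$ implies $\delta=0$, it therefore implies Assumption 2. Conversely, under Assumption 2, forbidding the types absent from the population is a unit-level assumption with that guarantee. So Assumption 2 says exactly that *some* unit-level assumption justifying the IOT is true.

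Restrictions on proportions or averages, such as as-if randomization of the mediator, need not pass to subgroups and are outside our scope.

## 4 Intermediate Outcome Tests without Disclosure

### 4.1 What could have been smuggled?

**Proposition 1.**

*(a) Assumption 2 holds if and only if there are vectors $\beta,w\in\mathbb R^d$ such that, almost surely,*
$$
|\delta_i-\beta\cdot D_i|\le w\cdot D_i.\tag{1}
$$

*(b) A distribution of $(M_i(0),M_i(1))$ guarantees Assumption 2 for every assignment of potential outcomes if and only if some $w$ has $w\cdot D_i>0$ for all movers.*

In (1), treatment never lowers the index $w\cdot M$. Units whose index is unchanged share a constant linear effect $\beta$. Units whose index rises are unrestricted, since $w$ can be scaled up. For a binary mediator this leaves two options: the mediator moves in one direction only, or its effect on the outcome is the same for all movers.

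We call the condition in (b) *index monotonicity*. For a categorical mediator, it says that MMR holds for some ordering of the categories. It holds, for example, if $M_i(a)$ uniquely maximizes a utility $u_i(m)+a\,s_i\,w\cdot m$, with arbitrary tastes $u_i$ and sensitivities $s_i\ge0$.

### 4.2 Sharp bounds from the IOT

Let $V=\{m'-m: m,m'\in\mathcal M,\ m\ne m'\}$ be the set of possible moves. The possible ATMs form its convex hull. By a *basis* we mean a basis $v_1,\dots,v_r$ of the span of $V$ whose elements lie in $V$. Define the norm
$$
\|\alpha\|_*=\max\Big\{\sum_{k=1}^r|c_k|\ :\ \alpha=\sum_{k=1}^r c_kv_k\text{ for a basis }v_1,\dots,v_r\Big\}.
$$

**Proposition 2.** *Fix any possible ATM $\alpha$. The values of the ANIE consistent with $\alpha$ and Assumption 2 are exactly those with*
$$
|\delta|\le\min\{1,\|\alpha\|_*\}.
$$
*Each is attained by a population satisfying index monotonicity.*

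Thus a small enough ATM always implies a small ANIE. The next result says how small it must be.

**Proposition 3.**

*(a) For a categorical mediator with sorted effects $\alpha_{(1)}\le\dots\le\alpha_{(K)}$,*
$$
\|\alpha\|_*=\sum_{k=1}^K k\,\alpha_{(k)}=\frac12\sum_{j<k}|\alpha_j-\alpha_k|.
$$

*(b) For a battery, there is a constant $\kappa_d=d^{(1/2+o(1))d}$ such that every $\alpha$ satisfies*
$$
\kappa_d\max_j|\alpha_j|\ \le\ \|\alpha\|_*\ \le\ \kappa_d\sum_j|\alpha_j|.
$$
*Moreover, if the items are labeled so that $|\alpha_1|\le\dots\le|\alpha_d|$, then*
$$
\|\alpha\|_*\ge\sum_{j=1}^d2^{j-1}|\alpha_j|.\tag{2}
$$

Part (a) is a multiple of Gini's mean difference and gives a simple recipe. Rank the categories by their treatment effects, use the ranks as scores, and compute the usual difference in means.

Part (b) applies to every pattern of results. If even one ATM reaches $1/\kappa_d$ in magnitude, the sharp bounds are $[-1,1]$. If all are below $\varepsilon/(d\kappa_d)$, then $|\delta|<\varepsilon$. The threshold is therefore located to within a factor of $d$.

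### 4.3 Sharp bounds from the full data

A reader with replication data also observes $p_{ym\cdot a}=\mathbb P(Y_i=y,M_i=m\mid A_i=a)$. Consider a categorical mediator. For an ordering $\prec$ of the categories, let $S_m=\sum_{k\succeq m}\alpha_k$, and define
$$
H_y=\max_{\prec}\sum_{m=1}^K\min\{p_{ym\cdot1},S_m\},\qquad y\in\{0,1\}.
$$

This maximum over $K!$ orderings is a known problem in operations research. In the *total tardiness problem*, jobs with given lengths and due dates run consecutively on one machine, starting at time zero. A job's tardiness is the positive part of its completion time minus its due date, and the goal is to minimize the sum.

**Proposition 4.** *For a categorical mediator under Assumption 2:*

*(a) The identified set for the ANIE is $[-H_0,H_1]$.*

*(b) Let $t=\sum_m\max\{\alpha_m,0\}$. Make category $m$ a job with length $|\alpha_m|$ and due date $t+\max\{\alpha_m,0\}-p_{ym\cdot1}$. Let $T_y^-$ be the minimum total tardiness of the jobs with $\alpha_m<0$, and $T_y^+$ that of the remaining jobs, scheduled separately. Then*
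$$
H_y=\mathbb P(Y_i=y\mid A_i=1)-T_y^--T_y^+.
$$

*(c) Computing $H_1$ from rational probabilities is NP-hard. For sample frequencies with $n$ units per arm, both bounds can be computed in $O(K^4n)$ operations.*

When $K=2$ and the ATM is nonnegative, these are BMO's bounds under MMR. When every $p_{ym\cdot1}$ is at least $t$, both $H_0$ and $H_1$ equal the Gini sum, so the outcome data add nothing to the IOT. Unless P = NP, part (c) excludes any general formula that can be evaluated in polynomial time, although the bounds remain easy to compute from a sample.

### 4.4 Sample sizes for ruling out a mechanism

Could a better statistical procedure avoid these costs? Suppose we observe $(M_i,Y_i)$ for $n$ independent units in each arm. Say that a procedure *rules out effects of size $\varepsilon$* if it reports "no mechanism"

- with probability at least $2/3$ whenever there are no movers, and
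- with probability at most $1/3$ whenever the maintained assumption holds and $|\delta|\ge\varepsilon$.

Let $n^*$ be the least $n$ for which such a procedure exists.

**Proposition 5.** *Let $0<\varepsilon\le1/4$. Up to universal constants:*

*(a) For $K$ categories under MMR in a disclosed ordering, $n^*\asymp K^2/\varepsilon^2$.*

*(b) For $K$ categories under Assumption 2, $n^*\asymp K^{5/2}/\varepsilon^2$.*

*(c) For a battery under Assumption 2, $4^d/\varepsilon^2\lesssim n^*\lesssim d\,4^d/\varepsilon^2$.*

Withholding the ordering of a categorical mediator multiplies the required sample by about $\sqrt K$. For a battery, using the joint distribution of the items removes the superexponential growth in Proposition 3, but no procedure avoids exponential growth.

## 5 Numerical Illustrations

### 5.1 Batteries

With ten items, (2) shows that a single ATM of $1/512$, or about 0.002, makes the bounds from the IOTs equal to $[-1,1]$.

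Short batteries are also affected. In their reanalysis of Kalla and Broockman (2023), BMO report a total effect of 0.03 and ATMs of 0.04 for two of four binary mediators. Take these estimates at face value. Whatever the other two ATMs are, (2) gives $\|\alpha\|_*\ge(8+4)(0.04)=0.48$. The four tests are thus consistent with an indirect effect sixteen times the total effect.

### 5.2 News Sources

For the example of Section 2.2, Proposition 3 gives
$$
\|\alpha\|_*=1(-0.03)+2(-0.01)+3(0.01)+4(0.03)=0.10.
$$
Suppose each $p_{ym\cdot1}$ equals $1/8$. Randomization alone allows everyone to move and gives the bounds $[-0.5,0.5]$. Under Assumption 2 the sharp bounds are $[-0.10,0.10]$, although no ordering of the outlets was specified.

## 6 What Should Researchers Disclose?

For a categorical mediator with few values, it is enough to assert that some monotone ordering exists and report the Gini sum.

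For a battery, researchers should name both an index and a minimum step. If every mover has $w\cdot D_i\ge1$, then $|\delta|\le w\cdot\alpha$. Equal weights are a useful choice, since they require only that each mover switch on more items than they switch off. This allows defiers on every item when $d\geq3$, yet it gives the same bound $\sum_j\alpha_j$ as item-by-item MMR. A difference in mean sum scores then rules out effects of size $\varepsilon$ with $O(d^2/\varepsilon^2)$ observations.

The minimum step matters. Any index without ties orders all $2^d$ answer profiles. Assuming only that such an index rises is therefore subject to the $4^d/\varepsilon^2$ lower bound of Proposition 5(a), even when the index is disclosed.

## 7 Conclusion

We have determined what an IOT implies when its unit-level justification is granted but not stated. Nondisclosure is harmless for one binary mediator and has a moderate cost for a categorical one. For a long battery, it leaves the item-by-item tests almost without content. Two questions remain open for batteries: the factor of $d$ in Proposition 5(c), and the complexity of the sharp bounds from the full data.

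## Appendices

Throughout, $g$ indexes the types present in the population, with moves $D_g$ and indirect effects $\delta_g\in\{-1,0,1\}$.

### A. The adequate assumptions (Proposition 1)

**(a)** Averaging (1) over a subgroup gives $|\delta-\beta\cdot\alpha|\le w\cdot\alpha$ in that subgroup, which implies Assumption 2.

Conversely, by Farkas' lemma, the system $u\cdot D_g\ge\delta_g$ has a solution unless some $\lambda\ge0$ has $\sum_g\lambda_gD_g=0$ and $\sum_g\lambda_g\delta_g>0$. Once normalized, such a $\lambda$ would be a subgroup violating Assumption 2. The same argument applies to $-\delta_g$. Hence there are $u^-,u^+$ with
$$
u^-\cdot D_g\le\delta_g\le u^+\cdot D_g\quad\text{for all }g.\tag{3}
$$
Take $\beta=(u^++u^-)/2$ and $w=(u^+-u^-)/2$.

**(b)** Under index monotonicity, a subgroup with zero ATM has no movers. If index monotonicity fails, Gordan's theorem gives a subgroup of movers with zero ATM. Assigning $\delta_i=1$ to all movers then violates Assumption 2. ∎

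### B. Bounds from the IOT (Proposition 2)

**Validity.** Let $\lambda_g$ be the population shares of the moving types. Suppose the vectors $D_g$ with $\lambda_g>0$ are linearly dependent, counting repeats. Choose $\mu\neq0$ supported on these types with $\sum_g\mu_gD_g=0$.

We can choose the sign of $\mu$ so that $\sum_g\mu_g\delta_g\ge0$ and $\mu$ has a negative entry. If the sum is zero, one of the two signs works. If it is positive, $\mu$ must have a negative entry by Assumption 2.

Replace $\lambda$ by $\lambda+s\mu$, increasing $s$ from zero until a coordinate vanishes. This preserves $\sum_g\lambda_gD_g=\alpha$ and does not decrease $\sum_g\lambda_g\delta_g$. Repeating, we reach weights $\lambda'\ge0$, not necessarily probabilities, on linearly independent moves. These moves extend to a basis, so
$$
\delta\le\sum_g\lambda'_g\delta_g\le\sum_g\lambda'_g\le\|\alpha\|_*.
$$
The same argument bounds $-\delta$, and $|\delta|\le1$ always holds.

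**Sharpness.** It suffices to build an index monotone population with ATM $\alpha$ and mover share $b=\min\{1,\|\alpha\|_*\}$. Giving the movers $\delta_i=\pm1$ in suitable proportions then produces any ANIE in $[-b,b]$.

Because $V=-V$, we may flip basis vectors to make all coefficients nonnegative. Every basis also admits a $w$ with $w\cdot v_k=1$ for all $k$.

If $\|\alpha\|_*\le1$, take a maximizing basis with coefficients $c_k\ge0$. Let a share $c_k$ of the population make move $v_k$, and let the rest stay put.

For the other case, let $U$ be the union of the convex hulls of those subsets of $V$ on which some linear function is strictly positive. We must show that $U$ contains every $\alpha\in\operatorname{conv}V$ with $\|\alpha\|_*>1$. The set $U$ is a finite union of polytopes and hence closed. We may therefore assume that $\alpha$ lies in the relative interior of $\operatorname{conv}V$ and outside the span of any $r-1$ moves, since such points are dense.

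Consider the bases in which $\alpha$ has nonnegative coefficients summing to at least one. There is at least one, because $\|\alpha\|_*>1$. Choose the one with the smallest sum $\sigma=\sum_kc_k$. By our choice of $\alpha$, every $c_k$ is positive.

Take $w$ with $w\cdot v_k=1$ for all $k$, so that $w\cdot\alpha=\sigma\ge1$. Since $\alpha$ is interior, some $v_0\in V$ has $w\cdot v_0>1$. Write $v_0=\sum_k\gamma_kv_k$, so that $\sum_k\gamma_k>1$. For $0\le s\le s^*=\min_{\gamma_k>0}c_k/\gamma_k$, the representation
$$
\alpha=s\,v_0+\sum_k(c_k-s\gamma_k)v_k
$$
has nonnegative coefficients. Their sum, $\sigma-s(\sum_k\gamma_k-1)$, is strictly decreasing in $s$.

At $s^*>0$, the vector $v_0$ replaces some $v_k$ with $\gamma_k>0$, which gives a new basis. By the minimality of $\sigma$, the sum at $s^*$ is below one. It therefore equals one at some $s\in[0,s^*)$. Since $w$ is positive on $v_0,\dots,v_r$, this shows that $\alpha\in U$. ∎

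### C. Evaluating the norm (Proposition 3)

**(a)** View the move $e_k-e_j$ as an arrow from $j$ to $k$. Take any basis, oriented so that the coefficients $c_k$ of $\alpha$ are nonnegative. Its arrows contain no cycle, so some ranking $\rho$ of the categories by $1,\dots,K$ increases along each of them. By the rearrangement inequality,
$$
\sum_kc_k\le\rho\cdot\alpha\le\sum_kk\,\alpha_{(k)}.
$$
For the reverse inequality, label the categories in increasing order of $\alpha$ and put $S_k=\sum_{j\ge k}\alpha_j$. These are nonnegative because $\sum_j\alpha_j=0$, and
$$
\alpha=\sum_{k=2}^KS_k(e_k-e_{k-1}),\qquad\sum_{k=2}^KS_k=\sum_kk\,\alpha_{(k)}.\tag{4}
$$
Finally, $\sum_{j<k}|\alpha_j-\alpha_k|=\sum_k(2k-K-1)\alpha_{(k)}=2\sum_kk\,\alpha_{(k)}$.

**(b)** Here $V=\{-1,0,1\}^d\setminus\{0\}$, so the norm is unchanged by permuting coordinates or changing their signs. Put $\kappa_d=\|e_1\|_*$. The upper inequality is the triangle inequality. The lower one holds because $\alpha_je_j$ is the average of $\alpha$ and the vector obtained by negating its other coordinates.

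The constant $\kappa_d$ is the largest absolute column sum of $B^{-1}$ over invertible $d\times d$ matrices $B$ with entries in $\{-1,0,1\}$. Since $|\det B|\ge1$, Cramer's rule and Hadamard's inequality give $\kappa_d\le d^{(d+1)/2}$. Alon and Vũ (1997) prove that the largest absolute entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$ is $d^{(1/2+o(1))d}$. This gives the matching lower bound.

For (2), we may assume $0\le\alpha_1\le\dots\le\alpha_d$. Use the basis $v_j=e_j-\sum_{k<j}e_k$ and the weights $w_j=2^{j-1}$. Each $w\cdot v_j$ equals one, so the coefficients of $\alpha$ sum to $w\cdot\alpha$. ∎

### D. Bounds from the full data (Proposition 4)

We treat the upper endpoint and write $q_m=p_{1m\cdot1}$. Replacing $Y$ by $1-Y$ gives the lower endpoint. Let $P_a$ be the distribution of $M_i(a)$.

**Validity.** Suppose the moves in the population contain a directed cycle. Choose one type for each arrow of the cycle, and take from each a mass equal to the smallest of their shares. This subgroup has zero ATM and hence zero ANIE. Replace its members by nonmovers with the same $(M_i(1),Y_i(1,M_i(1)))$. This preserves $\delta$, $P_0$, the treated-arm distribution, and Assumption 2, and it eliminates a moving type.

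After finitely many steps no cycle remains, so all moves go upward in some ordering. The mass of movers arriving at $m$ is then at most
$$
\mathbb P(M_i(0)\prec m\preceq M_i(1))=S_m.
$$
Only movers with a treated outcome of one can have $\delta_i=1$. Hence $\delta\le\sum_m\min\{q_m,S_m\}\le H_1$.

**An optimal ordering.** Suppose $j$ is immediately below $k$, with $\alpha_j\ge0>\alpha_k$. Then $(S_j,S_k)=(s,s-\alpha_j)$ for some $s$. Swapping the two gives $(s-\alpha_k,s)$, which lowers neither value and changes no other. So some optimal ordering puts all categories with $\alpha_m<0$ at the bottom. In that ordering every $S_m$ is nonnegative.

**Sharpness.** Label the categories $1,\dots,K$ in this ordering. We construct a coupling that attains, in every category at once, the minimal nonmover shares of Kwon and Roth (2026).

Work upward, carrying a pool of units whose treated mediator is not yet assigned. On reaching $m$, the pool has mass $S_m$ and consists of units with $M_i(0)<m$. Initially $S_1=0$. Assign $M_i(1)=m$ to a mass $I_m=\min\{P_1(m),S_m\}$ from the pool and to a mass $P_1(m)-I_m$ of the units with $M_i(0)=m$. Enough such units exist because $S_m-\alpha_m=S_{m+1}\ge0$, where $S_{K+1}=0$. The remaining units with $M_i(0)=m$ join the pool, which now has mass $S_{m+1}$.

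Within category $m$, give a treated outcome of one to a total mass $q_m$, serving movers first. Set $Y_i(1,M_i(0))=0$ for all movers, and draw $Y_i(0,M_i(0))$ to match the control arm. This population is index monotone, reproduces the data, and has
$$
\delta=\sum_m\min\{q_m,I_m\}=H_1.
$$
Resetting $Y_i(1,M_i(0))=Y_i(1,M_i(1))$ for a random fraction of movers gives every value in $[0,H_1]$. This proves (a).

**Scheduling.** Consider orderings with the negative categories at the bottom. Run the negative jobs from the top of their block downward. Separately, run the other jobs from the bottom of their block upward. If $C_m$ is the completion time of job $m$, then in both cases $S_m=t+\max\{\alpha_m,0\}-C_m$. Therefore
$$
\min\{q_m,S_m\}=q_m-\max\big\{0,\ C_m-(t+\max\{\alpha_m,0\}-q_m)\big\}.
$$
The two blocks can be ordered independently, which proves (b).

**Complexity.** Lawler (1977) minimizes the total tardiness of $N$ jobs with integer lengths summing to $L$ in $O(N^4L)$ operations. Jobs of length zero can go first, and raising a negative due date to zero changes the objective by a constant. Multiplying sample frequencies by $n$ gives $L\le n$.

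Du and Leung (1990) prove that minimizing total tardiness is NP-hard. Take an instance with lengths $\ell_j>0$ summing to $L$, due dates $f_j$, and optimum $T$. We may assume $0\le f_j\le L$. Put $Z=L+\sum_j(L-f_j)$, and create one category per job with
$$
P_1(j)=q_j=(L-f_j)/Z,\qquad P_0(j)=q_j+\ell_j/Z.
$$
Add one category with $P_1=L/Z$, $P_0=0$, and $q=0$. Both distributions sum to one and $t=L/Z$. Job $j$ has length $\ell_j/Z$ and due date $f_j/Z$, and the added job is never late. By (b), $H_1=\sum_jq_j-T/Z$, which determines $T$. ∎

### E. Sample sizes (Proposition 5)

**Upper bounds.** In (a), the effect on the mean rank is zero without movers and at least $\varepsilon$ when $|\delta|\ge\varepsilon$. Its estimate has variance at most $K^2/(2n)$. Compare the estimate with $\varepsilon/2$ and apply Chebyshev's inequality.

In (b), Propositions 2 and 3 give $|\delta|\le K\|P_1-P_0\|_1$. Chan et al. (2014) show that $O(\max\{K^{2/3}\eta^{-4/3},K^{1/2}\eta^{-2}\})$ observations suffice to distinguish equal distributions on $K$ points from distributions at $\ell_1$ distance at least $\eta$, with error probability at most $1/3$. Taking $\eta=\varepsilon/K$ gives $O(K^{5/2}/\varepsilon^2)$.

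In (c), take $u^+$ from (3) and sort the $2^d$ values $u^+\cdot m$. Define a score $h(m)$ by shortening every consecutive gap that exceeds one to length one. Then $\delta_i\le h(M_i(1))-h(M_i(0))$ for every unit. Indeed, the right side is at least $\min\{1,u^+\cdot D_i\}$ when $u^+\cdot D_i\ge0$, and at least $u^+\cdot D_i$ otherwise.

Up to a constant, $h$ is a sum of fewer than $2^d$ halfspace indicators with coefficients in $[0,1]$. Treating $-\delta$ in the same way gives
$$
|\delta|\le2^d\sup_{\text{halfspaces }F}|P_1(F)-P_0(F)|.
$$
Halfspaces have VC dimension at most $d+1$, so the sample version of this supremum has expected error $O(\sqrt{d/n})$ (Vershynin 2018, Theorem 8.3.23). Compare it with $\varepsilon2^{-d-1}$ and apply Markov's inequality.

**Lower bounds.** Let all observed outcomes equal one, and set $Y_i(1,M_i(0))=0$ for movers, so that $\delta$ is the mover share. We compare a population without movers to alternatives with the same $P_0$. Only the treated mediators can distinguish them. A successful procedure requires a total variation distance of at least $1/3$ between the null and any mixture of alternatives, and hence a chi-square divergence of at least $4/9$.

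For (a), let $P_0$ put mass $1/(2K)$ on each category and an extra $1/4$ on the first and the last. Move a mass $\eta=\varepsilon/(K-1)\le1/(2K)$ up one step from every category but the last. Then $\delta=\varepsilon$, and only the two end probabilities change. The divergence is at most $(1+8\eta^2)^n-1$, so $n\gtrsim K^2/\varepsilon^2$.

For (c), order the profiles as binary numbers. MMR in this ordering implies index monotonicity, so (a) applies with $K=2^d$.

For (b), we use the paired perturbation of Paninski (2008). Let $J=\lfloor K/2\rfloor$ and $\theta=2\varepsilon/J$, and let $P_0$ be uniform on $2J$ categories. For $s\in\{-1,1\}^J$, let $P_s$ give the $j$th pair of categories the probabilities $(1\pm s_j\theta)/(2J)$.

Apply (4) to $P_s-P_0$ on these $2J$ categories. Each $S_k$ is at most $\theta/2\le1/(2J)$, so we can move a mass $S_k$ from the $(k-1)$th category to the $k$th. This gives an index monotone population with treated distribution $P_s$ and $\delta=J\theta/2=\varepsilon$. For the uniform mixture over $s$, with $s'$ an independent copy,
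$$
1+\chi^2=\mathbb E\Big(1+\frac{\theta^2}{J}\,s\cdot s'\Big)^n\le\cosh\Big(\frac{n\theta^2}{J}\Big)^J\le\exp\Big(\frac{n^2\theta^4}{2J}\Big).
$$
Hence $n\gtrsim\sqrt J/\theta^2\asymp K^{5/2}/\varepsilon^2$. ∎
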